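# Stable recovery of separated pulses of unknown shape from two oversampled snapshots via convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $S$ off-grid pulses of a common unknown shape from Fourier samples of $L$ snapshots. Subspace methods require $L\ge S$, and the known error bound for ESPRIT contains a shape-dependent bias. We prove that two snapshots suffice when the frequencies are at most $1/(2T)$ apart, where $T$ is the length of the window containing the locations. The locations may be any $\Delta$-separated set, and the pulse spectrum need only be nonzero at the sampled frequencies. The amplitudes must satisfy coprimeness and dynamic-range conditions, which Gaussian amplitudes meet with high probability. For Gaussian amplitudes, convex programming gives exact recovery, up to shift and scale, from a bandwidth of order $1/\Delta$, with an extra logarithmic factor near the critical spacing. Noise below an inverse-polynomial level is amplified at most polynomially, and one Gauss–Newton step then attains the Cramér–Rao bound to first order. The spacing condition is sharp: at any larger uniform spacing, there are separated sets that two snapshots cannot distinguish at any bandwidth.

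## I. Introduction

We consider $L$ snapshots of a pulse stream,
$$
y_l(t)=\sum_{k=1}^S x_{k,l}\,g(t-\tau_k),\qquad l\in[L]. \tag{1}
$$
The shape $g$, the amplitudes $x_{k,l}$, and the locations $\tau_k\in[0,T)$ are all unknown, and the pulses may overlap heavily. The task is to recover them from finitely many noisy Fourier samples. The same model describes direction finding with a linear array of unknown gains and phases.

Kalra and Lee [1] asked how many snapshots are needed for stable localization. The question matters in surface electromyography, where every snapshot costs an electrode. Their analysis of ESPRIT, like the earlier subspace methods [2]–[4], assumes that the amplitude matrix has full row rank, so that $L\ge S$. Their error bound also has a term that survives without noise unless the pulse spectrum agrees on the two sub-arrays. Eldar, Liao, and Tang [5] allow arbitrary nonzero gains, but they prove uniqueness from the exact covariance of uncorrelated amplitudes and leave the optimal sample complexity open.

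One snapshot is never enough, because the unknown spectrum can absorb any change of locations. We show that two are enough after twofold oversampling in frequency.

**Contributions:** Our main result is a deterministic guarantee for a convex estimator with any $L\ge2$ (Theorem II.1). It assumes separated locations, frequency gaps of at most $1/(2T)$, a nonvanishing sampled spectrum, and quantitative coprimeness and dynamic-range conditions on the amplitudes. The frequencies need not be uniform. The estimator is exact without noise and Lipschitz stable at inverse-polynomial noise levels. After one refinement step it is efficient to first order (Proposition II.3).

We then verify the amplitude conditions for two random snapshots (Theorem III.1). For Gaussian amplitudes and spacing $1/(3T)$, for example, $O((T/\Delta)\ln(2/\delta))$ measurements in total give exact recovery with probability $1-\delta$. When $\Delta\asymp T/S$ and $\delta$ is fixed, this is $O(S)$, the order of the number of unknown locations and amplitudes. Methods based on a full-rank amplitude matrix use at least $S^2$ measurements.

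Finally, we prove that $1/(2T)$ is the exact threshold for two snapshots (Theorem IV.1). At the spacing $1/T$ of the first scenario in [1], more than $S/2$ snapshots are necessary in the worst case. Halving the spacing therefore reduces the requirement from order $S$ to two.

**Related Work:** For filters on a grid, identification of two coprime channels by the cross-relation is due to Xu, Liu, Tong, and Kailath [6]. Mulleti, Lee, and Eldar [7] showed that $\min(2S^2,2P-1)$ Fourier samples identify two coprime $S$-sparse filters of length $P$. Both arguments reduce to an identity between polynomials. Off the grid, the cross-relation between the truth and a competitor has on the order of $S^2$ unseparated exponentials. Linear independence of exponentials cannot force it to vanish from $O(S)$ samples.

The closest off-grid algorithms are MULAN [8] and BLASTER [9]. MULAN is nonconvex and also confines the echoes to half of the period. Its authors list convex relaxations and recovery guarantees as future work. BLASTER combines the cross-relation, an anchor constraint, and total variation, following on-grid methods such as [10]. Our program is a variant of that formulation, with the inverse-gain linearization used in [11], [12]. We add a gap after the anchor, a search over the support length, and a weight concentrated at both ends. We know of no earlier recovery guarantee for an off-grid convex program with two channels and an arbitrary pulse.

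Other guarantees assume a known pulse [13], a pulse in a known random subspace [14], or random on-grid supports with a number of channels that grows with the signal length [15], [16].

Our proof borrows the near/far certificate argument of Candès and Fernandez-Granda [17], Beurling's sampling inequality [18], and the $\bar\partial$ correction used for corona problems by Hörmander [19]. The new ingredient is Lemma A.1. It shows that the error of a competitor is nearly a scalar holomorphic multiple of the truth, and that the first and last pulses force this multiple to be small.

**Notation:** We write $\mathsf j=\sqrt{-1}$, $[n]=\{1,\dots,n\}$, $a\vee b=\max(a,b)$, and $a_\pm=(\pm a)\vee0$. A complex variable is always $z=u+\mathsf j\omega$. The Euclidean norm is $|\cdot|$. The vector $\mathbf a\wedge\mathbf b$ has entries $a_lb_{l'}-a_{l'}b_l$ for $l<l'$, so $|\mathbf a\wedge\mathbf b|^2=|\mathbf a|^2|\mathbf b|^2-|\mathbf a^{\mathsf H}\mathbf b|^2$. A finite $\mathbb C^L$-valued measure $\mu$ has first component $\mu_1$, variation $|\mu|$, and transform $\mathcal L\mu(z)=\int e^{-2\pi zt}d\mu(t)$. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$.

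**Organization:** Section II gives the estimator and its perturbation analysis. Section III treats random amplitudes, and Section IV gives the converse. Section V concludes. All proofs are in the Appendix.

## II. Perturbation analysis of convex recovery with unknown pulse shape

Let $S\ge2$, let $G$ be the Fourier transform of $g$, and let $\mathbf x_k=(x_{k,l})_{l\in[L]}\ne\mathbf 0$. Order the locations increasingly and assume $x_{1,1}\neq0$. A common shift and a common scalar can be moved into $g$, so we normalize
$$\tau_1=0,\qquad x_{1,1}=1.$$
Put $D=\tau_S$, $\mu_\star=\sum_k\mathbf x_k\delta_{\tau_k}$, and $\mathbf p=\mathcal L\mu_\star$. The measurements are
$$
\mathbf y(\omega)=G(\omega)\,\mathbf p(\mathsf j\omega)+\mathbf n(\omega),\qquad |\mathbf n(\omega)|\le\epsilon|G(\omega)|,\qquad \omega\in\Omega. \tag{2}
$$
We choose the unit of time so that the frequency gaps are at most $1$. The spacing condition of the introduction then reads $T\le1/2$. For an array with half-wavelength spacing, this allows sources within $30^\circ$ of broadside.

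We make four assumptions.

**(A1) Sampling.** The finite set $\Omega$ has extreme points $\pm M$, its consecutive points differ by at most $1$, and $G\ne0$ on $\Omega$. A band centered elsewhere reduces to this case by modulating the amplitudes.

**(A2) Separation.** The locations are $\Delta$-separated modulo $T$. That is, $\tau_{k+1}-\tau_k\ge\Delta$ and $D\le T-\Delta$.

**(A3) Dynamic range.** For some $R\ge2$,
$$
\sum_{k=1}^S\Big(\frac1{k^2}+\frac1{(S+1-k)^2}\Big)|\mathbf x_k|\le R,\qquad |\mathbf x_S|\ge\frac1R .
$$

**(A4) Coprimeness.** For some $\kappa\ge1$,
$$
|\mathbf p(z)|\ge\kappa^{-1}e^{2\pi Du_-}\qquad\text{for }|z|\le M.
$$

If all $|\mathbf x_k|$ are of order one, then $R$ does not depend on $S$. A finite $\kappa$ exists exactly when the components of $\mathbf p$ have no common zero in the disc. If $\mathbf X=(x_{k,l})$ has full row rank, as in [1], then (A4) holds with $\kappa=1\vee\sigma_S(\mathbf X)^{-1}$.

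For a trial length $d\ge\Delta$, define the weight
$$
w_d(t)=\frac1{1+t^2/\Delta^2}+\frac1{1+(d-t)^2/\Delta^2}.
$$
Consider the following convex program over $\mathbb C^L$-valued measures $\mu$ on $\{0\}\cup[\Delta,d]$ and scalars $b_\omega\in\mathbb C$:
$$
\text{minimize }\int w_d\,d|\mu|\quad\text{subject to}\quad \mu_1(\{0\})=1,\quad |\mathcal L\mu(\mathsf j\omega)-b_\omega\mathbf y(\omega)|\le\epsilon\ \ (\omega\in\Omega). \tag{3}
$$
Let $\beta(s)=(1-16s^2)_+^4$. The estimator takes $S,\Delta,R,\epsilon$ as inputs and has three steps.

1. Find the smallest $d_0\in\{\Delta,\tfrac98\Delta,\tfrac{10}8\Delta,\dots\}$ for which (3) has value at most $3R$. Let $\widehat\mu$ solve (3) with $d=d_0+\Delta/8$.
2. Form $\mathbf s(t)=\int\beta((\tau-t)/\Delta)\,d\widehat\mu(\tau)$. Select a maximizer of $|\mathbf s|$, delete the open interval of radius $\Delta/2$ around it, and repeat until $S$ points are selected. Sort them as $\widehat\tau_1<\dots<\widehat\tau_S$ and set $\widehat{\mathbf x}_k=\mathbf s(\widehat\tau_k)$.
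3. Set $\widehat G(\omega)=\widehat{\mathbf p}_\omega^{\mathsf H}\mathbf y(\omega)/|\widehat{\mathbf p}_\omega|^2$, where $\widehat{\mathbf p}_\omega=\sum_k\widehat{\mathbf x}_ke^{-2\pi\mathsf j\omega\widehat\tau_k}$.

To state the guarantee, put
$$
\gamma=1-2T+\Delta,\qquad Q=M\kappa R,\qquad x_{\min}=\min\{1,|\mathbf x_1|,\dots,|\mathbf x_S|\}.
$$

**Theorem II.1.** *There are absolute constants $C_1,C_2$ with the following property. Let $L\ge2$ and $T\le1/2$, and assume (A1)–(A4). If*
$$
M\ge C_1\Big(\frac{\ln R}{\Delta}\vee\frac{\ln Q}{\gamma}\Big) \tag{4}
$$
*and $\epsilon\le Q^{-C_2}x_{\min}$, then for all $k\in[S]$ and $\omega\in\Omega$,*
$$
|\mathbf x_k|\,|\widehat\tau_k-\tau_k|+|\widehat{\mathbf x}_k-\mathbf x_k|+\Big|\frac{\widehat G(\omega)}{G(\omega)}-1\Big|\le Q^{C_2}\epsilon. \tag{5}
$$
*If $\epsilon=0$, then $\mu_\star$ is the only optimal measure in the last program of Step 1.*

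The pulse enters only through the noise level in (2), and (5) has no bias term. For bounded $R$, the first term of (4) has the order $1/\Delta$ that stable recovery requires even with a known pulse [20]. For fixed $T<1/2$, the second term allows $\kappa$ to be exponentially large in $M$. Since $\Omega$ need not be uniform, frequencies at spectral nulls can be discarded as long as (A1) remains true.

**Remark II.2.** For $\epsilon>0$, one may restrict (3) to a grid of mesh $c\epsilon/(M^3R)$ and use the tolerance $2\epsilon$. The bound (5) still holds. Step 1 then consists of $O(1/\Delta)$ second-order cone programs of size polynomial in $M,L,|\Omega|,R$, and $1/\epsilon$.

The factor $Q^{C_2}$ is crude, but one linear solve replaces it with the optimal first-order error. Scale the data so that $\max_\Omega|G|=1$, and let $\rho=1/\min_\Omega|G|$. Let the real vector $\boldsymbol\theta$ collect $\tau_2,\dots,\tau_S$ and the real and imaginary parts of the $G(\omega)$ and of all amplitudes except $x_{1,1}$. Write (2) in real coordinates as $\mathbf Y=\mathcal Y(\boldsymbol\theta)+\mathbf N$, and let $\mathbf J$ be the Jacobian of $\mathcal Y$ at the truth. With $\widehat{\boldsymbol\theta}$ the estimate above and $\widehat{\mathbf J}$ the Jacobian there, define
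$$
\boldsymbol\theta^+=\widehat{\boldsymbol\theta}+\widehat{\mathbf J}^\dagger\big(\mathbf Y-\mathcal Y(\widehat{\boldsymbol\theta})\big).
$$

**Proposition II.3.** *Under the hypotheses of Theorem II.1, put $Q_1=QL|\Omega|\rho/x_{\min}$. There is an absolute constant $C_3$ such that $\mathbf J$ has full column rank with $\sigma_{\min}(\mathbf J)\ge Q_1^{-C_3}$, and, if $\epsilon\le Q_1^{-C_3}$,*
$$
|\boldsymbol\theta^+-\boldsymbol\theta-\mathbf J^\dagger\mathbf N|\le Q_1^{C_3}\epsilon^2 .
$$

If $\mathbf N$ has independent $\mathrm{Normal}(0,\sigma^2)$ entries, then (2) holds with probability at least $1-\delta$ for $\epsilon=C\rho\sigma\sqrt{L\ln(2|\Omega|/\delta)}$. The leading term $\mathbf J^\dagger\mathbf N$ has covariance $\sigma^2(\mathbf J^{\mathsf T}\mathbf J)^{-1}$, which is the Cramér–Rao bound of the blind problem.

## III. Two snapshots with random amplitudes

We now remove $R$ and $\kappa$ from the hypotheses. Only the first and last amplitude vectors need to be random. Let $L=2$, and suppose that before the normalization $x_{1,1}=1$ the amplitudes satisfy the following for some $B\ge2$.

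**(A5)** Each $\mathbf x_k$ is almost surely nonzero, and $\mathbb E|\mathbf x_k|\le B$. For $k\in\{1,S\}$, conditionally on $\operatorname{Im}\mathbf x_k$ and all other amplitude vectors, $\operatorname{Re}\mathbf x_k$ has a density on $\mathbb R^2$ bounded by $B$.

Independent standard Gaussian amplitudes, real or complex, satisfy (A5) with $B=2$. Any fixed bounded nonzero amplitude vectors satisfy it after a small independent Gaussian perturbation of $\mathbf x_1$ and $\mathbf x_S$, with $B$ polynomial in the inverse size of the perturbation.

**Theorem III.1.** *There are absolute constants $C_4,C_5$ with the following property. Let $L=2$, $T\le1/2$, and $\delta\in(0,1)$. Fix any locations satisfying (A2), and assume (A5). If*
$$
M\ge C_4\Big(\frac1\Delta\ln\frac B\delta+\frac1\gamma\ln\frac1\gamma\Big), \tag{6}
$$
*then with probability at least $1-\delta$, conditions (A3), (A4), and (4) hold with $R=2^{13}(B/\delta)^3$ and $Q\le(BM/\delta)^{C_5}$. On this event, Theorem II.1 applies simultaneously to all $\Omega$ and $G$ satisfying (A1). In particular, noiseless recovery is exact.*

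For $T\le1/3$, it suffices that $M\ge C\Delta^{-1}\ln(B/\delta)$, with no logarithm of $S$. At the endpoint $T=1/2$ we have $\gamma=\Delta$, and $M\ge C\Delta^{-1}\ln(B/(\delta\Delta))$ suffices.

## IV. Necessity of oversampling

The restriction $T\le1/2$ cannot be removed by a better estimator or a larger bandwidth.

**Theorem IV.1.** *Let $L\ge2$ and $2\le S<P$ be integers with $L(P-S)<P$. Let $\mathcal T$ and $\widetilde{\mathcal T}$ be any two $S$-element subsets of $\{0,1/P,\dots,(P-1)/P\}$. For almost every $\mathbf X\in\mathbb C^{S\times L}$ there is $\widetilde{\mathbf X}\in\mathbb C^{S\times L}$ such that:*

1. *$\widetilde{\mathbf X}$ has no zero entry, and the components of the transform $\widetilde{\mathbf p}$ of $(\widetilde{\mathcal T},\widetilde{\mathbf X})$ have no common zero in $\mathbb C$.*
2. *For every pulse $g$ there is a pulse $\widetilde g$ such that $(\mathcal T,\mathbf X,g)$ and $(\widetilde{\mathcal T},\widetilde{\mathbf X},\widetilde g)$ give the same measurements at all integer frequencies. The two spectra vanish at the same integers.*

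Take $\mathcal T=\{0,\dots,S-1\}/P$ and $\widetilde{\mathcal T}=\{0,\dots,S-2,S\}/P$. These sets are not translates modulo $1$ if $P\ge S+2$. Both satisfy (A2) with $\Delta=1/P$ if $S+1\le TP$.

If $1-1/L<T\le1$, all these requirements hold for large $P$ and $S=\lfloor P(1-1/L)\rfloor+1$. Thus recovery of all separated sets from $L$ generic snapshots requires $T\le1-1/L$. For $L=2$ this matches Theorem III.1 exactly.

If $T=1$, as in the first scenario of [1], the choice $P=S+2$ shows that every $L\le(S+1)/2$ fails. A number of snapshots proportional to $S$ is then unavoidable in the worst case.

## V. Conclusion and Discussions

With frequency gaps of at most $1/(2T)$ and sufficient bandwidth, two quantitatively coprime snapshots determine a separated pulse stream of unknown shape, and convex programming finds it. Neither the number of snapshots nor, for two snapshots, the spacing can be improved.

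The analysis has two main limitations. The constants are large and unoptimized, so the noise guarantee concerns high signal-to-noise ratios. Also, for $L\ge3$ we do not know whether the necessary condition $T\le1-1/L$ is close to sufficient.

## Appendix

### A. Proof of Theorem II.1

Put $D_+=D+\Delta/4$. By (A2) and (4) with $C_1$ large,
$$
\Delta\le\tfrac14,\quad D_+<\tfrac12,\quad D+D_+\le1-\gamma,\quad \Delta\le\gamma\le1,\quad S\le\Delta^{-1}\le M,\quad \gamma M\ge8 .
$$
The weight satisfies
$$
w_d(t-s)\le2(1+s^2/\Delta^2)\,w_d(t),\qquad \Delta^i|w_d^{(i)}|\lesssim w_d\quad(i\le3). \tag{7}
$$
Since $\tau_k\ge(k-1)\Delta$ and $D-\tau_k\ge(S-k)\Delta$, (A3) gives $\int w_d\,d|\mu_\star|\le2R$ for all $d\ge D$. It also gives $\sum_k|\mathbf x_k|\le M^2R$.

Define $m(u)=\min\{1+(\Delta u)^{-2},\Delta^{-2}\}$. For $0\le t\le1/2$ we have $(1+t^2/\Delta^2)e^{-2\pi|u|t}\le m(u)$. Hence, for $d\le1/2$,
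$$
|e^{-2\pi zt}|\le m(u)\,e^{2\pi du_-}\,w_d(t),\qquad t\in[0,d], \tag{8}
$$
$$
|e^{-2\pi zt}|\le5e^{-\pi\Delta u}\,w_d(t),\qquad t\in[\Delta,d],\ u\ge1/\Delta. \tag{9}
$$
For (9), use $e^{-2\pi ut}\le e^{-\pi\Delta u}e^{-\pi ut}$ and $m(u/2)\le5$. From (8) with $d=D$,
$$
|\mathbf p(z)|\le2R\,m(u)\,e^{2\pi Du_-}. \tag{10}
$$

Let $Y=2\ln R/\Delta\ge1/\Delta$. For $u\ge Y$, the inequality $k^2\le4^{k-1}$ and (A3) give
$$|\mathbf p(z)-\mathbf x_1|\le R\max_{k\ge2}(4R^{-12})^{k-1}\le\frac1{2R}.$$
In the same way, $|e^{2\pi Dz}\mathbf p(z)-\mathbf x_S|\le1/(2R)$ for $u\le-Y$. Therefore
$$
|p_1(z)|\ge\tfrac12\quad(u\ge Y),\qquad |\mathbf p(z)|\ge\frac{e^{2\pi Du_-}}{2R}\quad(|u|\ge Y). \tag{11}
$$

The following lemma takes the place of polynomial division.

**Lemma A.1.** *There is an absolute constant $C_0\geq 3$ with the following property. Let $C_0\ln R\le K\le\Delta M/24$. Let $\mathbf f$ be the transform of a measure on $[0,D_+]$ such that, for some $N,\eta\ge0$,*
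$$
|\mathbf f(z)|\le N(1+\Delta|z|)^2\,m(u)\,e^{2\pi D_+u_-}\qquad(z\in\mathbb C), \tag{12}
$$
$$
|f_1(z)|\le N(1+\Delta|z|)^2e^{-\pi\Delta u}\qquad(u\ge1/\Delta), \tag{13}
$$
*and $|\mathbf f\wedge\mathbf p|\le\eta$ on $\mathsf j\Omega$. Put*
$$
E=(Qe^K)^{C_0}\sqrt{N\big(\eta+Ne^{-\gamma M/8}\big)} .
$$
*Then there is a scalar function $h$, holomorphic near the disc $|z|\le K/\Delta$, such that on this disc*
$$
|\mathbf f-h\mathbf p|\le E\,e^{2\pi Du_-},\qquad |h|\le e^{-K}(N+E).
$$

*Proof.* We may assume $N>0$. The function $\mathbf F=\mathbf f\wedge\mathbf p$ is the transform of a measure on $[0,1-\gamma]$. With $A=2RM^4N$, (10) and (12) give
$$
|\mathbf F(z)|\le A(1+|z|)^2e^{2\pi(D+D_+)u_-}. \tag{14}
$$

*Step 1: from the samples to a segment.* We use Beurling's inequality in the following form [18]. Suppose that $\phi$ is entire of exponential type at most $\alpha<\pi$ and bounded on $\mathbb R$, and that every real point is within $1/2$ of $\Lambda\subset\mathbb R$. Then
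$$\sup_{\mathbb R}|\phi|\le\frac{\sup_\Lambda|\phi|}{\cos(\alpha/2)}.$$
It extends to vector-valued functions by taking scalar projections.

Let $q=\lfloor\gamma M/4\rfloor\ge2$ and $\chi(\omega)=\operatorname{sinc}(\gamma\omega/(2q))^q$, where $\operatorname{sinc}s=\sin(\pi s)/(\pi s)$. Fix $|\omega_0|\le M/2$. The function $\mathbf F(\mathsf j\omega)\chi(\omega-\omega_0)$ is the Fourier transform of a finite measure on an interval of length $1-\gamma/2$. After a modulation, it has type at most $\pi(1-\gamma/2)$.

For $|\omega|\ge M$ we have $|\omega-\omega_0|\ge|\omega|/2$, so
$$
|\chi(\omega-\omega_0)|\le\Big(\frac{M}{\pi|\omega|}\Big)^q\le e^{-\gamma M/8}\frac{M^2}{\omega^2}.
$$
Apply Beurling's inequality with $\Lambda=\Omega\cup\{|\omega|\ge M\}$. Using (14) and $\sin(\pi\gamma/4)\ge\gamma/2\ge1/M$, we obtain
$$
|\mathbf F(\mathsf j\omega_0)|\le\eta_1:=M\big(\eta+4AM^2e^{-\gamma M/8}\big).
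$$

*Step 2: from the segment to a disc.* The function $\mathbf F(z)/(1+z)^2$ is bounded by $2A$ for $u\ge0$ and by $\eta_1$ on the segment $[-\mathsf jM/2,\mathsf jM/2]$. From any point of the right half of the disc $|z|\le M/2$, this segment subtends an angle of at least $\pi/2$. Its harmonic measure in the half-plane is thus at least $1/2$, and the two-constants theorem bounds the function there by $\sqrt{2A\eta_1}$.

For $u\le0$, argue in the same way with $e^{2\pi(D+D_+)z}\mathbf F(z)/(1-z)^2$. This gives
$$
|\mathbf F(z)|\le\eta_2\,e^{2\pi(D+D_+)u_-}\quad(|z|\le M/2),\qquad \eta_2=M^2\sqrt{2A\eta_1}.
$$

*Step 3: division.* Let $\mathbb D=\{|z|<12K/\Delta\}$, whose radius is at most $M/2$. On its closure define the smooth functions
$$
h_0=\frac{\mathbf p^{\mathsf H}\mathbf f}{|\mathbf p|^2},\qquad \mathbf r=\mathbf f-h_0\mathbf p .
$$
Then $|\mathbf r|=|\mathbf F|/|\mathbf p|$. By (A4), $|\mathbf r|\le\eta_3e^{2\pi Du_-}$ with $\eta_3=\kappa e^{6\pi K}\eta_2$. Since $\mathbf f$ and $\mathbf p$ are holomorphic,
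$$
\bar\partial h_0=\frac{(\mathbf p')^{\mathsf H}\mathbf r}{|\mathbf p|^2}.
$$
Both $|\mathbf p|$ and $|\mathbf p'|/\pi$ are at most $M^2Re^{2\pi Du_-}$. Hence $|\bar\partial h_0|\le\pi M^2R\kappa^2\eta_3$.

Let $h$ be the Cauchy integral of $h_0$ over $\partial\mathbb D$. It is holomorphic in $\mathbb D$, and the Cauchy–Pompeiu formula gives $|h-h_0|\le M\sup_{\mathbb D}|\bar\partial h_0|$. For $C_0$ large it follows that, in $\mathbb D$,
$$
|\mathbf f-h\mathbf p|\le(1+\pi M^5R^2\kappa^2)\,\eta_3\,e^{2\pi Du_-}\le e^{-12\pi K}E\,e^{2\pi Du_-}. \tag{15}
$$

*Step 4: a bound on $h$ with no further loss in $\kappa$ or $M$.* Put $N'=(1+12K)^2(N+E)$ and $\Theta(a)=-\pi a_++\frac\pi2a_-$. We claim that
$$
\ln|h(z)|\le\ln N'+C\ln R+\Theta(\Delta u),\qquad|z|\le11K/\Delta. \tag{16}
$$
For $u\ge Y$, (11), (13), and (15) give $|h|\le2|hp_1|\le2N'e^{-\pi\Delta u}$. Throughout $\mathbb D$, (12) and (15) give
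$$
|h|\,|\mathbf p|\le N'm(u)e^{2\pi D_+u_-}. \tag{17}
$$
For $u\le-Y$, (17) and (11) give $|h|\le4RN'e^{\pi\Delta u_-/2}$. This proves (16) for $|u|\ge Y$.

In the remaining strip $\mathbf p$ may be very small, so we average its logarithm. Fix $z_0=u_0+\mathsf j\omega_0$ with $|u_0|\le Y$ and $|z_0|\le11K/\Delta$. Define
$$
v(z)=\ln\frac{2R\,m(u)\,e^{2\pi Du_-}}{|\mathbf p(z)|},
$$
which is nonnegative by (10). For $u>0$, the function $\ln|\mathbf p|$ is subharmonic and bounded above to the right of the line $\operatorname{Re}z=u$. Apply the Poisson inequality at $u+Y+\mathsf j\omega_0$, where $|\mathbf p|\ge1/(2R)$. The Poisson kernel is at least $1/(2\pi Y)$ for $|\omega-\omega_0|\le Y$. Therefore
$$
\int_{\omega_0-Y}^{\omega_0+Y}v(u+\mathsf j\omega)\,d\omega\le2\pi Y\ln\big(4R^2m(u)\big).
$$
The same bound holds for $u<0$, using $e^{2\pi Dz}\mathbf p(z)$ in a left half-plane.

Now integrate over $|u|\le2Y$ and use $\int_{\mathbb R}\ln m(u)\,du\le2\pi/\Delta\le2\pi Y$. The area mean of $v$ on the disc $|z-z_0|\le Y$ is then at most $C\ln R$. This disc lies in $\mathbb D$, and on it (17) gives $\ln|h|\le\ln N'+v+2\pi\ln R$. By subharmonicity, $\ln|h(z_0)|\le\ln N'+C\ln R$. Since $|\Theta(\Delta u_0)|\le2\pi\ln R$, (16) follows.

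*Step 5: smallness of $h$.* The function $\Theta$ is $\pi$-Lipschitz, and the mean of $\Theta(10K\cos\vartheta)$ over $\vartheta\in[0,2\pi]$ equals $-5K$. For $|z_0|\le K/\Delta$, average (16) over the circle of radius $10K/\Delta$ about $z_0$. This gives
$$
|h(z_0)|\le(1+12K)^2R^Ce^{-(5-\pi)K}(N+E).
$$
Here $C$ does not depend on $C_0$. The right-hand side is thus at most $e^{-K}(N+E)$ when $C_0$ is large. ∎

We next turn Lemma A.1 into an estimate for measures. Fix $d\in[D,D_+]$ and write $w=w_d$. For $i=2,3$, define
$$
\mathcal B_i=\{\boldsymbol\psi\in C^i(\mathbb R;\mathbb C^L):\ \Delta^r|\boldsymbol\psi^{(r)}|\le w\ \text{ for }0\le r\le i\},\qquad \|\nu\|_{(i)}=\sup_{\boldsymbol\psi\in\mathcal B_i}\Big|\int\boldsymbol\psi^{\mathsf H}d\nu\Big|.
$$
We use the following *extension property*. A $C^2$ function that obeys the bounds defining $\mathcal B_2$ on a compact interval agrees there with an element of $C\mathcal B_2$. To see this, continue it past each endpoint by its quadratic Taylor polynomial times a cutoff of width $\Delta$, and use (7).

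Let $\beta_k(t)=\beta((t-\tau_k)/\Delta)$ and $\lambda=1-\sum_k\beta_k$. The $\beta_k$ are $C^3$ with disjoint supports, and
$$
\lambda(t)\asymp\min\Big\{1,\ \min_k\frac{(t-\tau_k)^2}{\Delta^2}\Big\}. \tag{18}
$$

From now on $K=C_\star\ln R$, where $C_\star\ge C_0$ is a sufficiently large absolute constant. The constants $C_1,C_2$ are chosen after $C_\star$. In particular, (4) ensures $K\le\Delta M/24$.

**Lemma A.2.** *Assume (4). Let $\mu$ be a measure on $\{0\}\cup[\Delta,d]$ with $\mu_1(\{0\})=1$ and $|\mathcal L\mu\wedge\mathbf p|\le\eta$ on $\mathsf j\Omega$. Suppose that, for some $a\ge0$, either*
$$
\text{(i)}\ \int w\lambda\,d|\mu|\le a\qquad\text{or}\qquad\text{(ii)}\ \int w\,d|\mu|\le\int w\,d|\mu_\star|+a .
$$
*Then $\|\mu-\mu_\star\|_{(2)}\le Q^C(\eta+a)$.*

*Proof.* Let $\nu=\mu-\mu_\star$. We compare its two norms in both directions. The implied constants in (19) and (20) do not depend on $C_\star$.

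For $\boldsymbol\psi\in\mathcal B_2$, put
$$\boldsymbol\psi_1(t)=\sum_k\beta_k(t)\big[\boldsymbol\psi(\tau_k)+(t-\tau_k)\boldsymbol\psi'(\tau_k)\big].$$
Then $\boldsymbol\psi_1\in C\mathcal B_3$. By Taylor's theorem and (18), $|\boldsymbol\psi-\boldsymbol\psi_1|\lesssim w\lambda$, and this difference vanishes at every $\tau_k$. Thus $\|\nu\|_{(2)}\lesssim\|\nu\|_{(3)}+\int w\lambda\,d|\mu|$.

In case (ii), use $\boldsymbol\psi_0=w\sum_k\beta_k\mathbf x_k/|\mathbf x_k|\in C\mathcal B_3$. It satisfies $|\boldsymbol\psi_0|=w(1-\lambda)$ and $\int\boldsymbol\psi_0^{\mathsf H}d\mu_\star=\int w\,d|\mu_\star|$. Hence
$$
\int w\lambda\,d|\mu|\le\int w\,d|\mu|-\operatorname{Re}\int\boldsymbol\psi_0^{\mathsf H}d\mu\le a-\operatorname{Re}\int\boldsymbol\psi_0^{\mathsf H}d\nu .
$$
In both cases, therefore,
$$
\|\nu\|_{(2)}\lesssim\|\nu\|_{(3)}+a. \tag{19}
$$

For the other direction, let $\mathbf f=\mathcal L\nu$. The measure $\nu$ is supported on $[0,d]$, and $\nu_1$ is supported on $[\Delta,d]$. By (8), (9), and the extension property, (12) and (13) hold with $N=C\|\nu\|_{(2)}$. Also $\mathbf f\wedge\mathbf p=\mathcal L\mu\wedge\mathbf p$. Let $h$ and $E$ be given by Lemma A.1.

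Fix a smooth, real, even function $\Phi$ supported in $[-1/2,1/2]$ with $\Phi(0)=1$. Let $\varphi$ have Fourier transform $\Phi(\Delta\omega/K)$, so that $\varphi$ is a Schwartz approximate identity of width $\Delta/K$. For $\boldsymbol\psi\in\mathcal B_3$, the mean value inequality and (7) give $\boldsymbol\psi-\varphi*\boldsymbol\psi\in(C/K)\mathcal B_2$. Consequently,
$$
\|\nu\|_{(3)}\le\frac CK\|\nu\|_{(2)}+\int w\,|\varphi*\nu|\,dt .
$$
By Fourier inversion and Lemma A.1,
$$
\Big|(\varphi*\nu)(t)-\sum_k\mathbf x_kH(t-\tau_k)\Big|\lesssim\frac{KE}{\Delta},\qquad H(t)=\int\Phi(\Delta\omega/K)\,h(\mathsf j\omega)\,e^{2\pi\mathsf j\omega t}d\omega .
$$
On the range of integration, Cauchy's estimates give $|h^{(i)}|\le i!\,\Delta^ie^{-K}(N+E)$. The trivial bound and four integrations by parts yield
$$
|H(t)|\lesssim\frac K\Delta\,e^{-K}(N+E)\,(1+|t|/\Delta)^{-4}.
$$
Now use (7), $\sum_kw(\tau_k)|\mathbf x_k|\le2R$, and $\int w\,dt=2\pi\Delta$. We obtain
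$$\int w|\varphi*\nu|\,dt\lesssim KRe^{-K}(N+E)+KE.$$
Since $KRe^{-K}\le Ke^{-K/2}\lesssim1/K$,
$$
\|\nu\|_{(3)}\lesssim K^{-1}\|\nu\|_{(2)}+KE. \tag{20}
$$

Write $n=\|\nu\|_{(2)}$, which is finite. For $C_\star$ large, (19) and (20) give $n\lesssim KE+a$. Since $e^K=R^{C_\star}$,
$$
n\le Q^C\sqrt{n\eta}+Q^Ce^{-\gamma M/16}\,n+Ca .
$$
By (4) with $C_1$ large, the middle term is at most $n/4$. The first term is at most $n/4+Q^{2C}\eta$. The claim follows. ∎

We can now analyze the estimator.

*Feasible measures.* For $d\ge D$, the measure $\mu_\star$ is feasible in (3) with $b_\omega=1/G(\omega)$, and its objective is at most $2R$. Hence $d_0<D+\Delta/8$. Whenever (3) is feasible, a minimizer exists by weak-$*$ compactness.

Let $\mu$ be feasible for some $d\le D_+$, with objective at most $3R$. Both $\mathcal L\mu(\mathsf j\omega)$ and $\mathbf p(\mathsf j\omega)$ lie within $\epsilon$ of $\mathbb C\mathbf y(\omega)$. Decomposing them along and orthogonally to this subspace, and using (8), gives
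$$
|\mathcal L\mu\wedge\mathbf p|\le\epsilon\big(|\mathcal L\mu|+|\mathbf p|\big)\le\eta:=5RM^2\epsilon\qquad\text{on }\mathsf j\Omega. \tag{21}
$$

*Selection of the length.* Suppose that such a $\mu$ exists with $d<D-\Delta/8$. Apply (8) and (9) to $\mu$ and $\mu_\star$ separately. They show that $\mathbf f=\mathcal L\mu-\mathbf p$ satisfies (12) and (13) with $N=25R$.

By (4), (21), and the bound on $\epsilon$, Lemma A.1 applies with $E\le1/(8R)$. It gives $|h|\le26Re^{-K}\le1/2$. At $z=-K/\Delta$, we then obtain from (8) and (11) that
$$
6R\,e^{2\pi dK/\Delta}\ \ge\ |\mathcal L\mu(z)|\ \ge\ |1+h(z)|\,|\mathbf p(z)|-Ee^{2\pi DK/\Delta}\ \ge\ \frac{e^{2\pi DK/\Delta}}{8R}.
$$
This forces $e^{\pi K/4}\le48R^2$, which is false for large $C_\star$. Hence the final length $d=d_0+\Delta/8$ lies in $[D,D_+]$.

*Recovery of the measure.* Any minimizer $\widehat\mu$ satisfies (21) and case (ii) of Lemma A.2 with $a=0$. Therefore
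$$
\|\widehat\mu-\mu_\star\|_{(2)}\le Q^C\epsilon. \tag{22}
$$
For $\epsilon=0$, this says that $\widehat\mu=\mu_\star$.

*Recovery of the parameters.* Let $\mathbf s_\star=\sum_k\mathbf x_k\beta_k$. We have $w\ge\Delta^2$ on $[0,d]$, and both $\beta$ and $\beta'$ are $C^2$. Thus (22) and the extension property give, on all of $\mathbb R$,
$$
|\mathbf s-\mathbf s_\star|+\Delta|\mathbf s'-\mathbf s_\star'|\le\xi:=Q^C\epsilon .
$$
For $C_2$ large, $\xi\le x_{\min}/4$.

Suppose inductively that the points selected so far lie within $\Delta/8$ of distinct true locations. The deleted intervals then cover the supports of the corresponding $\beta_k$ and miss all the others. Let $A_\star$ be the largest $|\mathbf x_k|$ among the remaining pulses. The next selected point $t$ satisfies
$$|\mathbf s_\star(t)|\ge A_\star-2\xi\ge A_\star/2.$$
So $\beta_k(t)\ge1/2$ for a remaining $k$, which implies $|t-\tau_k|<\Delta/8$. This completes the induction.

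Each selected point is interior to the remaining set, so $\operatorname{Re}\mathbf s^{\mathsf H}\mathbf s'=0$ there. With $s=(\widehat\tau_k-\tau_k)/\Delta$, this gives $|\mathbf x_k|\,\beta(s)|\beta'(s)|\lesssim\xi$. Since $\beta(s)|\beta'(s)|\ge c|s|$ for $|s|\le1/8$,
$$
|\mathbf x_k||\widehat\tau_k-\tau_k|\lesssim\Delta\xi,\qquad|\widehat{\mathbf x}_k-\mathbf x_k|\lesssim\xi .
$$
It follows that $|\widehat{\mathbf p}_\omega-\mathbf p(\mathsf j\omega)|\le CSM\xi\le1/(2\kappa)$. By (A4) and (2), $|\widehat G/G-1|\le2\kappa(CSM\xi+\epsilon)$. This proves (5). ∎

For Remark II.2, round $\tau_2,\dots,\tau_S$ to the grid. For $d\ge D$, this changes each Fourier sample and the objective by at most $\epsilon$. The discretized program therefore has a feasible point of objective at most $\int w_d\,d|\mu_\star|+\epsilon\le3R$. The proof above applies with $2\epsilon$ in (21) and $a=\epsilon$ in Lemma A.2.

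### B. Proof of Proposition II.3

Let $\mathbf v$ be a real unit vector. Replacing it by $-\mathbf v$ if necessary, assume that its $\tau_2$ coordinate is nonnegative. For small $s>0$, let $\widetilde\mu$, $\widetilde{\mathbf p}$, and $\widetilde G$ correspond to $\boldsymbol\theta+s\mathbf v$. Put $r_s=|\mathcal Y(\boldsymbol\theta+s\mathbf v)-\mathcal Y(\boldsymbol\theta)|$.

The measure $\widetilde\mu$ is supported on $\{0\}\cup[\Delta,D_+]$ and satisfies $\widetilde\mu_1(\{0\})=1$. At the sampled frequencies,
$$G\,\mathbf p\wedge\widetilde{\mathbf p}=(G\mathbf p-\widetilde G\widetilde{\mathbf p})\wedge\widetilde{\mathbf p},$$
so $|\widetilde{\mathbf p}\wedge\mathbf p|\le2\rho M^2Rr_s$. By (18), case (i) of Lemma A.2 holds with $d=D_+$ and $a=O(s^2)$. Hence
$$
\|\widetilde\mu-\mu_\star\|_{(2)}\le Q_1^Cr_s+O(s^2).
$$
Test against smooth functions supported within $\Delta/4$ of $\tau_k$ that equal $\mathbf e$ or $(t-\tau_k)\mathbf e$ near $\tau_k$, where $\mathbf e$ is a unit vector. This bounds $|\widetilde{\mathbf x}_k-\mathbf x_k|$ and $|\widetilde{\mathbf x}_k||\widetilde\tau_k-\tau_k|$ by $Q_1^Cr_s+O(s^2)$.

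The gains obey the same bound, because $|\widetilde G-G|\,|\mathbf p|\le r_s+|\widetilde G||\widetilde{\mathbf p}-\mathbf p|$ and $|\mathbf p|\ge1/\kappa$ on $\mathsf j\Omega$. Summing over the coordinates gives $s\le Q_1^Cr_s+O(s^2)$. Letting $s\to0$ yields $|\mathbf J\mathbf v|\ge Q_1^{-C}$.

The first two derivatives of $\mathcal Y$ are bounded by $Q_1^C$ on the unit ball about $\boldsymbol\theta$. By (5), $|\widehat{\boldsymbol\theta}-\boldsymbol\theta|\le Q_1^C\epsilon$. For $C_3$ large, $\widehat{\mathbf J}$ therefore has full column rank and $\|\widehat{\mathbf J}^\dagger-\mathbf J^\dagger\|\le Q_1^C\epsilon$. Taylor's theorem gives
$$
\big|\mathbf Y-\mathcal Y(\widehat{\boldsymbol\theta})-\mathbf N-\widehat{\mathbf J}(\boldsymbol\theta-\widehat{\boldsymbol\theta})\big|\le Q_1^C\epsilon^2 .
$$
Apply $\widehat{\mathbf J}^\dagger$ and use $|\mathbf N|\le|\Omega|^{1/2}\epsilon$ to conclude. ∎

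### C. Proof of Theorem III.1

We shift so that $\tau_1=0$, which changes only $G$, and we work first with the unnormalized amplitudes. By (6), $S\le M$. Let $V=16B/\delta$ and $a=\delta/(32VB)$.

*Dynamic range.* The sum in (A3) has mean at most $4B$, so it exceeds $V$ with probability at most $\delta/4$. When it is at most $V$, we have $|\mathbf x_1|\le V$ and $\sum_k|\mathbf x_k|\le M^2V$. The density bound gives
$$
\mathbb P(|x_{1,1}|\le a,\ |\mathbf x_1|\le V)\le4aVB=\delta/8,\qquad\mathbb P(|\mathbf x_S|\le a)\le\pi a^2B\le\delta/8 .
$$
Outside these three events, division by $x_{1,1}$ gives (A3) with $R=V/a=2^{13}(B/\delta)^3$.

*Coprimeness.* Condition on everything except $\boldsymbol\xi=\operatorname{Re}\mathbf x_1$, and write $\mathbf p(z)=\boldsymbol\xi-\mathbf q(z)$. We may assume $\sum_{k\ge2}|\mathbf x_k|\le M^2V$, since this event is determined by the conditioning and its complement has already been counted. Then, for $u\ge0$,
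$$|\mathbf q'|\vee|\mathbf q''|\le U:=\pi^2M^2V.$$

Cover the right half of the disc $|z|\le M$ by at most $CM^2/s^2$ squares of side $s\le1$ contained in $\{u\ge0\}$. Suppose that $|\mathbf p(z)|\le Us^2$ somewhere in the square centered at $z_0$. Choose a unit vector $\mathbf c\in\mathbb C^2$ with $\mathbf c^{\mathsf T}\mathbf q'(z_0)=0$. By Taylor's theorem,
$$
|\boldsymbol\xi-\mathbf q(z_0)|\le2Us,\qquad|\mathbf c^{\mathsf T}(\boldsymbol\xi-\mathbf q(z_0))|\le2Us^2 .
$$
One of $\operatorname{Re}\mathbf c$ and $\operatorname{Im}\mathbf c$ has norm at least $1/\sqrt2$. The real vector $\boldsymbol\xi$ therefore lies in the intersection of a disc of radius $2Us$ and a strip of width $CUs^2$. This has conditional probability at most $CBU^2s^3$.

Summing over the squares gives $CBM^2U^2s$, which is at most $\delta/4$ for $s=c\delta/(BM^2U^2)$. The left half-disc is handled in the same way with $e^{2\pi Dz}\mathbf p(z)$ and $\operatorname{Re}\mathbf x_S$.

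The total failure probability is at most $\delta$. Since $|x_{1,1}|\le V\le U$, the normalized amplitudes satisfy (A4) with $\kappa=s^{-2}$. Thus $Q\le(BM/\delta)^{C_5}$ for an absolute constant $C_5$ that does not depend on $C_4$.

*The bandwidth condition.* The first part of (4) follows from (6) and $\ln R\le16\ln(B/\delta)$. For the second part, note that
$$
\ln Q\le C_5\big(\ln(B/\delta)+\ln(1/\gamma)+\ln(\gamma M)\big).
$$
Since $\gamma\ge\Delta$, (6) gives $\gamma M\ge C_4(\ln(B/\delta)+\ln(1/\gamma))\ge C_4\ln2$. Hence $\gamma M\ge C_1\ln Q$ when $C_4$ is large. ∎

### D. Proof of Theorem IV.1

For amplitudes $\mathbf X$ on $\mathcal T$, the sequence $\mathbf p(\mathsf jn)$ is $P$-periodic. We first show that the rational map
$$
\Pi_{\mathcal T}:\ \mathbf X\longmapsto\Big(\frac{p_l(\mathsf jn)}{p_1(\mathsf jn)}\Big)_{n\in\mathbb Z_P,\ 2\le l\le L}\in\mathbb C^{P(L-1)}
$$
has Zariski-dense image.

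For $\mathbf a\in\mathbb C^{P(L-1)}$, let $W_{\mathbf a}$ be the space of all $\mathbf X$ with $p_l(\mathsf jn)=a_{n,l}\,p_1(\mathsf jn)$ for every $n$ and every $l\ge2$. Its dimension is at least $SL-P(L-1)>0$. Let $W_{\mathbf a}^n$ be the subspace on which also $p_1(\mathsf jn)=0$.

These spaces are kernels of matrices polynomial in $\mathbf a$. On one nonempty Zariski-open set, their dimensions therefore take their minimum values, which we call $r$ and $r_n$. The modulation $\mathbf x_k\mapsto e^{-2\pi\mathsf j\tau_k}\mathbf x_k$ shifts $n$ cyclically, so all the $r_n$ are equal.

If $r_n=r$, then for $\mathbf a$ in this open set every $\mathbf X\in W_{\mathbf a}$ has $\mathbf p(\mathsf jn)=\mathbf 0$ for all $n$. Discrete Fourier inversion gives $\mathbf X=\mathbf 0$, contradicting $r>0$. So the $W_{\mathbf a}^n$ are proper subspaces, and some $\mathbf X\in W_{\mathbf a}$ avoids all of them. For this $\mathbf X$ we have $\Pi_{\mathcal T}(\mathbf X)=\mathbf a$, which proves density. The same holds for $\widetilde{\mathcal T}$.

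After their common monomial factor is removed, $\widetilde p_1$ and $\widetilde p_2$ are polynomials in $\zeta=e^{-2\pi z/P}$ of formal degree $e=P(\max\widetilde{\mathcal T}-\min\widetilde{\mathcal T})$. Their resultant is not identically zero in $\widetilde{\mathbf X}$, as the pair $1+\zeta^e$, $1-\zeta^e$ shows. Let $\mathcal U$ be the nonempty Zariski-open set on which this resultant, all entries of $\widetilde{\mathbf X}$, and all $\widetilde p_1(\mathsf jn)$ are nonzero.

The set $\Pi_{\widetilde{\mathcal T}}(\mathcal U)$ is dense, and it is constructible by Chevalley's theorem. It therefore contains a nonempty Zariski-open set $\mathcal O$. The preimage $\Pi_{\mathcal T}^{-1}(\mathcal O)$ is nonempty and Zariski-open, so it has full measure.

For $\mathbf X$ in this preimage, choose $\widetilde{\mathbf X}\in\mathcal U$ with $\Pi_{\widetilde{\mathcal T}}(\widetilde{\mathbf X})=\Pi_{\mathcal T}(\mathbf X)$. Then $\mathbf p(\mathsf jn)=H_n\widetilde{\mathbf p}(\mathsf jn)$ for a nowhere-zero $P$-periodic sequence $H_n$. Write $H_n=\sum_{i=0}^{P-1}c_ie^{-2\pi\mathsf jni/P}$ and put $\widetilde g(t)=\sum_ic_i\,g(t-i/P)$. Then $\widetilde G(n)=H_nG(n)$, and the two sets of measurements coincide. ∎
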